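# Random Reshuffling Beats SGD Only When Full-Batch Methods Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safran and Shamir showed that the last iterate of constant-step SGD with random reshuffling does not beat with-replacement SGD until the number of epochs exceeds the condition number $\kappa$. Could a better algorithm get more out of shuffled epochs? We determine the min-max complexity, up to logarithmic factors, over all algorithms that use such epochs as a subroutine. The algorithm sees every gradient, may choose each epoch's starting point, step-size schedule and batch sizes from the entire history, and may output any point. We prove that no such algorithm improves on the with-replacement rate before roughly $\sqrt\kappa$ epochs, which is when full-batch accelerated gradient descent starts to converge linearly. This holds even when the components differ only by known linear terms. We give matching upper bounds for both convex and strongly convex problems. The lower bound uses an isolation lemma to show that noise which cancels at the end of an epoch still limits what can be learned during it.

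## 1 Introduction

We study the minimization of a finite sum

$$F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x)$$

by stochastic gradient descent (SGD) with *random reshuffling*, in which each of $k$ epochs visits the components in a fresh random order. Suppose the components are convex and $L$-smooth, $F$ is $\lambda$-strongly convex, and the gradient noise has magnitude $G$. Write $\kappa=L/\lambda$. With-replacement SGD has error of order $G^2/(\lambda nk)$ once $nk\gtrsim\kappa$.

Safran and Shamir [2021] proved that reshuffling does no better unless $k\gtrsim\kappa$. They also observed that full-batch accelerated gradient descent (AGD) essentially solves the problem once $k\gtrsim\sqrt\kappa$. This suggests that there is no budget at which shuffling beats both alternatives in the worst case. However, their theorem concerns one algorithm, the last iterate with a constant step size. They conjectured that step-size schedules and averaging do not help, and left momentum open.

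There is a reason to think that momentum would help. The noise floor of SGD with step size $\eta$ is about $\eta G^2$. Plain SGD needs $\eta\gtrsim 1/(\lambda nk)$ to converge, whereas with momentum between epochs $\eta\approx1/(\lambda nk^2)$ suffices. With replacement, momentum accumulates the noise of $k$ epochs, and the gain disappears. With reshuffling, additive noise sums to zero over every epoch, so there seems to be nothing to accumulate. One might therefore expect an error of $G^2/(\lambda nk^2)$ long before $k=\sqrt\kappa$. The earlier lower bounds in Table 1 do not exclude this.

**Table 1.** Scope of lower bounds, ignoring logarithmic factors.

| Paper | Algorithms covered | Conclusion |
|---|---|---|
| Safran and Shamir [2021] | Constant step, last iterate | No gain over SGD for $k\lesssim\kappa$ |
| Cha et al. [2023] | Constant step $\lesssim 1/(nL)$, weighted averages | Error $\kappa G^2/(\lambda nk^2)$ for $k\gtrsim\kappa$ |
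| Liu [2026] | Constant step, uniform average | Sharp convex rate of this method |
| Woodworth and Srebro [2016] | All first-order methods | $1+\sqrt{\kappa/n}$ epochs are needed |
| This paper | Any method built from runs of shuffled SGD | No gain over SGD for $k\lesssim\sqrt\kappa$ |

We show that the expected gain does not occur, for momentum between epochs or for any other outer procedure. Our contributions are as follows.

- Every algorithm built from $k$ shuffled epochs has worst-case error
$$\tilde\Omega\left(\frac{G^2}{\lambda nk}\right)\qquad\text{as long as }k\lesssim\sqrt\kappa$$
(Theorem 1). This remains true if the algorithm may also intervene inside epochs, up to roughly $\sqrt\kappa$ times in total.

- The optimal number of epochs needed to reach error $\epsilon$ is
$$\tilde\Theta\left(\min\left\{\sqrt\kappa,\ \ 1+\sqrt{\frac\kappa n}+\frac{G^2}{\lambda n\epsilon}\right\}\right)\tag{1}$$
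(Theorems 1 and 4).

- For convex problems with a minimizer of norm at most $D$, the min-max error after $k$ epochs is
$$\tilde\Theta\left(\frac{LD^2}{nk^2}+\min\left\{\frac{GD}{\sqrt{nk}},\ \frac{LD^2}{k^2}\right\}\right)\tag{2}$$
for all values of the parameters (Theorems 2 and 3).

In both formulas, the only term that depends on the noise is the usual with-replacement term.

The outer procedure is unrestricted, but between interventions the updates must be plain or mini-batch SGD steps. Some restriction of this kind is necessary, since variance reduction breaks the bound. Section 5 lists what is not covered.

### Related Work

Rates for reshuffling were established by Nagaraj et al. [2019], Safran and Shamir [2020], Rajput et al. [2020], Mishchenko et al. [2020] and Cha et al. [2023], among others. Kim et al. [2025] study fixed orders with few epochs. Liu [2026] shows that reshuffling is never worse than with-replacement SGD on smooth convex problems. The recent survey of Emmanouilidis [2026] stresses that all the lower bounds it collects are specific to one method and one family of step sizes. Tran et al. [2022] analyze Nesterov momentum between epochs, which falls within our model.

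Our "better of two baselines" conclusion is modeled on the result of Woodworth et al. [2021] for distributed optimization. Their stochastic oracle randomly withholds part of the gradient. Our noise withholds nothing, because the algorithm knows it and can subtract it from every gradient it records.

Our construction uses the max-of-linear-functions instance of Nemirovski [1994], local smoothing [Guzmán and Nemirovski, 2015], random rotations [Woodworth and Srebro, 2016], and a norm term that masks distant queries [Diakonikolas and Guzmán, 2020]. The new ingredient is the use of shuffled noise to break ties between the linear pieces. Lemma 2, which quantifies this, is in the tradition of the isolation lemma [Mulmuley et al., 1987; Beier and Vöcking, 2006] and of random-walk perturbations in online learning [Devroye et al., 2013].

## 2 Preliminaries

**Notation and terminology.** Norms are Euclidean, $F^*=\min F$, and $T=nk$. We set

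$$d=d_0+\lceil3\log_2T\rceil,\qquad \Lambda=d^{45},$$

where $d_0$ is a sufficiently large universal integer. Thus $\Lambda$ is polylogarithmic in $nk$. We have not optimized its exponent. The notation $\tilde\Theta,\tilde\Omega$ hides polylogarithmic factors.

**Shuffling algorithms.** The *stream* is the concatenation of $k$ independent uniform permutations of $[n]$. A *run* processes the next block of the stream, which must lie within one epoch. Before the run, the algorithm chooses a starting point $\mathbf x_0$, a sequence of batch sizes, and step sizes $\eta_t\in[0,2/L]$. The block is split into consecutive batches $I_0,I_1,\ldots$ of these sizes, and the run performs

$$\mathbf x_{t+1}=\mathbf x_t-\frac{\eta_t}{|I_t|}\sum_{i\in I_t}\nabla f_i(\mathbf x_t).$$

The points where gradients are evaluated are called *queries*. The algorithm observes every index, function value and gradient.

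An *$R$-run algorithm*, where $k\le R\le T$, covers the stream with at most $R$ runs and then outputs a point $\hat{\mathbf x}$. Its choices may be arbitrary randomized functions of everything observed so far. There is no span, memory or boundedness condition. Formulas (1) and (2) refer to $R=k$.

Already for $R=k$, the model includes step-size schedules, all averaging and extrapolation rules, restarts, and momentum or quasi-Newton steps between epochs. Taking batches of size $n$, it includes every full-batch first-order method.

## 3 Lower Bounds

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $\|\nabla f_i(\mathbf x)-\nabla F(\mathbf x)\|\le G$ for all $i$ and $\mathbf x$. In the *strongly convex case*, $F$ is $\lambda$-strongly convex and $F(\mathbf 0)-F^*\le\Delta$. In the *convex case*, $F$ has a minimizer of norm at most $D$.

**Theorem 1 (Strongly Convex Lower Bound).** *Let $L,\lambda,G,\Delta>0$ and $R\le\sqrt\kappa/\Lambda$. For every $R$-run algorithm there is a strongly convex problem satisfying Assumption 1 on which*

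$$\mathbb E[F(\hat{\mathbf x})]-F^*\ \ge\ \min\left\{\frac\Delta4,\ \frac{G^2}{\Lambda\,\lambda nk}\right\}.$$

*If $R\le\sqrt{\kappa/n}/\Lambda$, there is such a problem on which the expected error is at least $\Delta/4$.*

**Theorem 2 (Convex Lower Bound).** *Let $L,G,D>0$. For every $R$-run algorithm there is a convex problem satisfying Assumption 1 on which*

$$\mathbb E[F(\hat{\mathbf x})]-F^*\ \ge\ \frac1\Lambda\left(\frac{LD^2}{nR^2}+\min\left\{\frac{GD}{\sqrt{nk}},\ \frac{LD^2}{R^2}\right\}\right).$$

Both theorems use components of the form

$$f_i(\mathbf x)=c\,\Phi(\mathbf x)+\frac\lambda2\|\mathbf x\|^2+\langle\mathbf b_i,\mathbf z\rangle,\qquad \mathbf x=(\mathbf z,\mathbf y),\quad \mathbf z\in\mathbb R^d,\tag{3}$$

where $\sum_i\mathbf b_i=\mathbf 0$ and $\Phi$ is a smoothing of

$$\phi(\mathbf x)=\max\Big\{3\|\mathbf x\|-4r,\ \ \max_{j\in[m]}\big(\langle\mathbf u_j,\mathbf z\rangle+\langle\mathbf v_j,\mathbf y\rangle-\theta_j\big)\Big\}.\tag{4}$$

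The $\mathbf u_j$ are known vertices of a hypercube, and the $\mathbf v_j$ are unknown orthonormal vectors. An error well below $c^2/(\lambda m)$ requires discovering at least half of the $\mathbf v_j$.

The proofs are in Appendix A, and the idea is as follows. Without noise, a run of gradient descent lowers the largest piece until it meets the next one, then lowers both, and so on. In this way it can discover many pieces.

With noise, $\mathbf z$ performs a random walk. Over $T/R$ samples this walk dominates the motion caused by $c\Phi$, provided $c\lesssim G\sqrt{R/T}$. The largest piece is then selected by the walk, and it leads by a margin that the gradient steps cannot close. The walk has only polylogarithmically many substantially different positions, so only that many pieces are discovered. The noise cancels by the end of the epoch, but by then the samples have been used.

We can therefore take $m\approx R$, which gives error $c^2/(\lambda m)\approx G^2/(\lambda T)$. Smoothing $m$ pieces requires $\kappa\gtrsim m^2$.

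**Remark 1 (The Noise Is Known).** Our components differ only by linear terms, and at most $2d+1$ of them are distinct. The lower bounds hold when the algorithm is told everything except the $\mathbf v_j$. It then learns the exact gradient of $F$ at every query. The noise hurts it only by affecting where the queries are made.

**Remark 2 (Limits of the Theorem).** For $n\ge\kappa$, SVRG [Johnson and Zhang, 2013] reaches error $\epsilon$ with the work of $O(\log(\Delta/\epsilon))$ epochs, so Theorem 1 cannot hold for all first-order methods. On our instance, one can also implement AGD with $O(\sqrt\kappa\log(\Delta/\epsilon))$ runs of one sample each.

**Remark 3 (Dimension).** Our dimension is polynomial in $R$ and $\log T$. It has to grow: in constant dimension, a cutting-plane method with full batches converges linearly. In particular, the low-dimensional instances of Safran and Shamir [2021] and Cha et al. [2023] are easy in our model.

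## 4 Matching Upper Bounds

The lower bounds are matched by the better of full-batch AGD and the following method. Start from $\bar{\mathbf x}_0=\mathbf q_0=\mathbf 0$. In epoch $j$, let $\alpha_j=2/(j+1)$ and do the following.

1. Run one shuffled epoch with batch size one and constant step $\eta$, starting from $\mathbf s_j=(1-\alpha_j)\bar{\mathbf x}_{j-1}+\alpha_j\mathbf q_{j-1}$.
2. Let $\bar{\mathbf x}_j$ be the average of the $n$ resulting iterates, and let $\mathbf s_j^+$ be the last of them.
3. Set $\mathbf q_j=\mathbf q_{j-1}+(\mathbf s_j^+-\mathbf s_j)/\alpha_j$.

The output is $\bar{\mathbf x}_k$.

**Theorem 3 (Convex Upper Bound).** *In the convex case of Assumption 1, there is a $k$-run algorithm with*

$$\mathbb E[F(\hat{\mathbf x})]-F^*\le\min\left\{\frac{2LD^2}{nk^2}+\frac{6GD}{\sqrt{nk}},\ \ \frac{2LD^2}{k^2}\right\}.$$

**Theorem 4 (Strongly Convex Upper Bound).** *In the strongly convex case of Assumption 1, for any $\epsilon\le\Delta/8$, there is a $k$-run algorithm with expected error at most $\epsilon$ and*

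$$k=O\left(\min\left\{\sqrt\kappa\log\frac\Delta\epsilon,\ \ \Big(1+\sqrt{\frac\kappa n}\Big)\log\frac\Delta\epsilon+\frac{G^2}{\lambda n\epsilon}\right\}\right).$$

The proofs combine the coupling of Nagaraj et al. [2019] with standard stochastic acceleration [Lan, 2012; Kulunchakov and Mairal, 2019].

Theorems 2 and 3 give (2). By Theorem 1, error $\epsilon\le\Delta/8$ requires both $k>\sqrt{\kappa/n}/\Lambda$ and $k\ge\min\{\sqrt\kappa,\,G^2/(\lambda n\epsilon)\}/\Lambda$. Together with Theorem 4, this gives (1).

## 5 Discussion

The advantage of reshuffling over with-replacement SGD is usually established by running the same algorithm under both sampling schemes. Once the algorithm is optimized too, the worst-case advantage is at most logarithmic until full-batch methods take over. For general smooth strongly convex problems, this confirms Safran and Shamir's expectation about schedules and averaging throughout the range $k\lesssim\sqrt\kappa$, and extends it to every outer procedure.

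Several questions remain. Our instance is not quadratic, and we make no min-max claim for quadratics. The proof needs a fresh permutation in each epoch, so it does not cover single shuffling. It covers momentum, preconditioning and adaptive step sizes only when they are applied at the $R$ intervention points, and not after every sample. Finally, the logarithmic factors are large, so the results identify the polynomial dependence on the parameters and do not give numerical predictions.

## A Proofs

We use without comment that $d$ exceeds a large universal constant and that $T\le2^{d/3}$.

### A.1 The Construction

Given $\lambda,c>0$, set

$$m=2Rd^{17},\qquad B=\frac TR,\qquad Q=d^{10},\qquad r=\frac c{\lambda\sqrt m},\qquad\delta=\frac c{16\lambda m^2}.$$

Note that $m\le2^d$, $4\delta\le r$ and $5r\le c/\lambda$.

Choose distinct $\mathbf u_1,\ldots,\mathbf u_m\in\{\pm1/\sqrt d\}^d$ forming $m/2$ antipodal pairs. Take $\theta_j\in[0,m\delta]$ from Lemma 1, and write $p_j(\mathbf z)=\langle\mathbf u_j,\mathbf z\rangle-\theta_j$. For $U\subseteq[m]$, define the set of *near-leaders*

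$$\mathcal N_U(\mathbf z,\varepsilon)=\Big\{j\in U:\ p_j(\mathbf z)\ge\max_{i\in U}p_i(\mathbf z)-\varepsilon\Big\}.$$

Let $\mathbf v_1,\ldots,\mathbf v_m$ be orthonormal in $\mathbb R^{m^4}$. For $S\subseteq[m]$, let $\phi_S$ be the function (4) with the inner maximum restricted to $S$. Let

$$\Phi_S(\mathbf x)=\min_{\mathbf x'}\Big\{\phi_S(\mathbf x')+\frac{\|\mathbf x-\mathbf x'\|^2}{2\delta}\Big\},\qquad\Phi=\Phi_{[m]}.$$

Since $\phi_S$ is convex and 3-Lipschitz, its Moreau envelope $\Phi_S$ is convex, 3-Lipschitz and $1/\delta$-smooth, and $\phi_S-5\delta\le\Phi_S\le\phi_S$. The minimum is attained within distance $3\delta$ of $\mathbf x$. Hence, if $\phi_S=\phi$ on the ball of radius $4\delta$ around $\mathbf x$, then $\Phi_S=\Phi$ near $\mathbf x$.

Given $\Gamma\ge0$, let $\mathbf b_1,\ldots,\mathbf b_n$ contain $\lfloor n/(2d)\rfloor$ copies of each of the $2d$ signed coordinate vectors $\pm\Gamma\mathbf e_i\in\mathbb R^d$, with the rest equal to zero. Define $f_i$ by (3). Each $f_i$ is $\lambda$-strongly convex and $(16m^2+1)\lambda$-smooth, and $\|\nabla f_i-\nabla F\|\le\Gamma$.

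**Proposition 1.** *Suppose that either*

*(a) $\Gamma=d^5\sqrt B\,c$ and $L\ge32Qm^2\lambda$, or*

*(b) $\Gamma=0$ and $L\ge32nm^2\lambda$.*

*Then for every $R$-run algorithm, there is a choice of $\mathbf v_1,\ldots,\mathbf v_m$ for which*

$$F(\mathbf 0)-F^*\le\frac{c^2}{\lambda m}\qquad\text{and}\qquad\mathbb E[F(\hat{\mathbf x})]-F^*\ge\frac{c^2}{4\lambda m}.$$

### A.2 Proof of Theorems 1 and 2

For Theorem 1, the condition $R\le\sqrt\kappa/\Lambda$ gives $\kappa\ge128R^2d^{44}=32Qm^2$. Apply case (a) with $c^2=\min\{\lambda m\Delta,\ G^2/(d^{10}B)\}$. Then $\Gamma\le G$, the initial gap is at most $\Delta$, and the error is at least

$$\min\left\{\frac\Delta4,\ \frac{G^2}{8d^{27}\lambda T}\right\}.$$

For the second claim, apply case (b) with $c^2=\lambda m\Delta$.

For Theorem 2, choose $\lambda=\sqrt2\,c/(D\sqrt m)$, so that $r=D/\sqrt2$. Strong convexity gives $\|\mathbf x^*\|^2\le2c^2/(\lambda^2m)=D^2$. The error bound of the proposition equals $cr/(4\sqrt m)$.

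Case (a) applies with $c=\min\{G/(d^5\sqrt B),\ Lr/(32Qm^{3/2})\}$ and gives

$$\min\left\{\frac{GD}{8d^{13.5}\sqrt T},\ \frac{LD^2}{1024\,d^{44}R^2}\right\}.$$

Case (b) applies with $c=Lr/(32nm^{3/2})$ and gives $LD^2/(1024\,d^{34}nR^2)$. The larger of the two bounds is at least half their sum. ∎

### A.3 Proof of Proposition 1

Draw $(\mathbf v_1,\ldots,\mathbf v_m)$ as a uniformly random orthonormal family. It suffices to bound the error in expectation over this choice.

**Step 1: A simulation that reveals pieces gradually.** Maintain a set $S$ of *revealed* indices, initially empty. The other indices are *hidden*. At a query $\mathbf x=(\mathbf z,\mathbf y)$ with $\|\mathbf x\|\le5r$, compute

$$\psi_j=p_j(\mathbf z)+\mathbf 1[j\in S]\,\langle\mathbf v_j,\mathbf y\rangle,$$

and add to $S$ every $j$ with $\psi_j\ge\max_i\psi_i-14\delta$. At other queries, leave $S$ unchanged. In both cases, answer with $\Phi_S$ in place of $\Phi$, using the updated $S$. All probabilities below refer to this simulation.

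Let $\mathcal E$ be the following event: whenever a query or the output has norm at most $5r$, we have $|\langle\mathbf v_j,\mathbf y\rangle|\le\delta$ for every $j$ hidden just before it.

Neither the answers nor the decisions to reveal depend on the hidden vectors. So, given the history and the revealed vectors, each hidden $\mathbf v_j$ is uniform on the unit sphere of a subspace of dimension at least $m^4/2$. A uniform unit vector in dimension $N$ satisfies $\Pr(|\langle\mathbf v,\mathbf y\rangle|>\tau\|\mathbf y\|)\le2e^{-N\tau^2/2}$. Since $\delta/(5r)=1/(80m^{3/2})$,

$$\Pr(\mathcal E^c)\le2(T+1)m\,e^{-m/25600}\le0.1.$$

On $\mathcal E$, the simulation coincides with the real execution. To see this, we check that $\phi_S=\phi$ within distance $4\delta$ of each query $\mathbf x$.

- If $\|\mathbf x\|>5r$, every such point $\mathbf x'$ has $3\|\mathbf x'\|-4r\ge2\|\mathbf x'\|$. The norm term therefore exceeds all the linear pieces.
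- If $\|\mathbf x\|\le5r$, a piece that stays hidden is, at $\mathbf x$, more than $12\delta$ below the piece maximizing $\psi$, which belongs to $S$. Each piece changes by less than $6\delta$ over distance $4\delta$.

**Step 2: Few revealed pieces imply a large error.** Averaging the linear pieces and using $\sum_j\mathbf u_j=\mathbf 0$ gives $\Phi(\mathbf x)\ge-\|\mathbf x\|/\sqrt m-2m\delta$. Since $2cm\delta=c^2/(8\lambda m)$, we get $F^*\ge-5c^2/(8\lambda m)$. As $F(\mathbf 0)\le0$, this proves the bound on the initial gap.

The point $(\mathbf 0,-rm^{-1/2}\sum_j\mathbf v_j)$ has norm $r$, and $\phi\le-r/\sqrt m$ there. Hence $F^*\le-c^2/(2\lambda m)$.

Suppose $\mathcal E$ holds and $|S|<m/2$ at the end. Then both members of some antipodal pair are hidden. If $\|\hat{\mathbf x}\|\le5r$, averaging these two pieces gives $\phi(\hat{\mathbf x})\ge-(m+1)\delta$. Otherwise $\phi(\hat{\mathbf x})\ge0$. In both cases $F(\hat{\mathbf x})\ge-2cm\delta$, so the error is at least $3c^2/(8\lambda m)$. It therefore suffices to prove

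$$\Pr\big(\mathcal E\text{ holds and }|S|<m/2\text{ at the end}\big)\ge3/4.\tag{5}$$

**Step 3: Which pieces a query can reveal.** Consider consecutive queries $\mathbf x_0,\mathbf x_1,\ldots$ of one run, not necessarily starting at its beginning. Let $U$ be the hidden set just before $\mathbf x_0$, and let $H_t=\sum_{i<t}\eta_i$.

Write $s\in[t',t)$ for the samples in batches $t',\ldots,t-1$, and $\boldsymbol\beta_s$ for the noise vector of sample $s$. For $s$ in batch $i<t$, put

$$h_s=\frac{\eta_i}{|I_i|},\qquad w_{t,s}=h_s\prod_{i<j<t}(1-\lambda\eta_j).$$

Let $P_{t',t}=\prod_{t'\le j<t}(1-\lambda\eta_j)$. Unrolling the updates gives

$$\mathbf x_t=P_{t',t}\,\mathbf x_{t'}-\Big(\sum_{s\in[t',t)}w_{t,s}\boldsymbol\beta_s,\ \mathbf 0\Big)+\boldsymbol\xi,\qquad\|\boldsymbol\xi\|\le3c\min\{H_t,1/\lambda\}.\tag{6}$$

Here we used $\|\nabla\Phi_S\|\le3$ and $\sum_{s\in[t',t)}w_{t,s}=(1-P_{t',t})/\lambda$. Define the point driven by the noise alone,

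$$\mathbf Z_t=P_{0,t}\,\mathbf z_0-\sum_{s\in[0,t)}w_{t,s}\boldsymbol\beta_s.$$

*Claim.* Let $t_0\le t$, suppose $\lambda H_t\le1/2$, and put $\nu=\|\sum_{s\in[t_0,t)}w_{t,s}\boldsymbol\beta_s\|$. On $\mathcal E$, every index newly revealed at $\mathbf x_t$ belongs to

$$\mathcal N_U\big(\mathbf Z_{t_0},\ 15\delta+25cH_t+4\nu\big).\tag{7}$$

To prove this, let $j$ be newly revealed at $\mathbf x_t$, so that $\|\mathbf x_t\|\le5r\le c/\lambda$. If $i\in U$ was revealed at an earlier query $\mathbf x_{t'}$, then $|\langle\mathbf v_i,\mathbf y_{t'}\rangle|\le\delta$, and (6) gives $|\langle\mathbf v_i,\mathbf y_t\rangle|\le\delta+3cH_t$. Thus $\psi_i\ge p_i(\mathbf z_t)-\delta-3cH_t$ for all $i\in U$. Since $\psi_j=p_j(\mathbf z_t)$, it follows that $j\in\mathcal N_U(\mathbf z_t,15\delta+3cH_t)$.

Next, $1-P_{t_0,t}\le\lambda H_t\le1/2$. Solving (6) for $\mathbf z_{t_0}$ gives

$$\|\mathbf z_{t_0}-\mathbf z_t\|\le2\big(\lambda H_t\|\mathbf z_t\|+\nu+3cH_t\big)\le8cH_t+2\nu.$$

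Also $\|\mathbf z_{t_0}-\mathbf Z_{t_0}\|\le3cH_t$. Each difference $p_j-p_i$ is 2-Lipschitz, and the claim follows.

In case (b), apply the claim to a whole run with $t_0=0$. Here $\nu=0$ and $H_t\le2n/L\le\delta/c$. By Lemma 1, a run reveals at most $40d^2$ indices. Since $40Rd^2<m/2$, this proves (5).

From now on we consider case (a), where every step size is at most $\bar h:=\delta/(Qc)$.

**Step 4: Stretches.** Split each run greedily into *stretches* of consecutive queries. Suppose a stretch begins at $\mathbf x_0$, when $M$ samples of the epoch remain unused. It contains all queries $\mathbf x_t$ of the run for which $[0,t)$ has at most $\min\{B,\,M/(32d)\}$ samples.

Counting its last batch, a stretch either ends a run, or consumes more than $B$ samples, or consumes more than a $1/(32d)$ fraction of the remaining epoch. The number of stretches is therefore at most

$$R+T/B+k(1+32d\ln n)\le9Rd^2.$$

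By Lemma 3(a), with probability at least $1-Te^{-d}$ every stretch starts at a *balanced* moment, as defined before that lemma.

Fix a stretch with a balanced start. Condition on the $\mathbf v_j$, the algorithm's randomness, and the stream before the stretch. This fixes $U$, $\mathbf z_0$ and all the weights, while the remaining samples are in uniformly random order. Call a query *early* if $\lambda H_t\le1/2$, and *late* otherwise.

**Step 5: Late queries reveal nothing.** For a late query, the weights $w_{t,s}$ with $s\in[0,t)$ sum to at least $(1-e^{-1/2})/\lambda$. The largest $Q$ of them sum to at most $Q\bar h\le1/(16\lambda)$, so the others sum to at least $1/(4\lambda)$.

There are at most $B$ weights, and $\sum_{N\le B}N^{-1/2}\le2\sqrt B$. Hence for some $N>Q$, the $N$-th largest weight $a$ satisfies $a\sqrt N\ge1/(8\lambda\sqrt B)$.

If $\|\mathbf x_t\|\le5r$, then by (6) all coordinates of $\mathbf Z_t$ lie in $[-4c/\lambda,4c/\lambda]$. Apply Lemma 3(c). Outside an event of probability $e^{-d}$, these coordinates are conditionally independent, and each lies in that interval with probability at most

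$$\frac{16}{d^4}+\frac{1024\,d\,c\sqrt B}{\Gamma}=\frac{1040}{d^4}\le\frac1e.$$

So a late query has norm at most $5r$ with probability at most $2e^{-d}$.

**Step 6: Early queries reveal few pieces.** For $\ell\in[d]$, put $a_\ell=2^{-\ell}\bar h$. Sample $s$ has *class* $\ell$ if $a_\ell<h_s\le2a_\ell$. The remaining samples have $h_s\le2^{-d}\bar h$ and are called *tiny*. Let $N_\ell(t)$ count the samples of class $\ell$ in $[0,t)$.

Split the early queries greedily into *windows*. A window starting at $t_0$ continues as long as $N_\ell(t)\le(1+1/Q)N_\ell(t_0)$ for all $\ell$. Each class can force a new window at most $1+Q\log_2B$ times. So a stretch has at most $d^{12}$ windows, and they are fixed under our conditioning.

Fix a window. Call class $\ell$ *heavy* if $N_\ell(t_0)\ge Q$, and *light* otherwise. Light classes gain no samples within the window. Let

$$\sigma=\max_{\ell\text{ heavy}}a_\ell\sqrt{N_\ell(t_0)},$$

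with $\sigma=0$ if no class is heavy. We bound the two variable terms in (7) for $t$ in the window.

First consider $H_t$. Light classes contribute at most $2Q\bar h=2\delta/c$, and tiny samples contribute at most $\delta/c$. A heavy class contributes at most $4a_\ell N_\ell(t_0)\le4\sigma\sqrt B$. Thus

$$cH_t\le3\delta+4\Gamma\sigma/d^4.$$

Next consider $\nu$. A heavy class has at most $N_\ell(t_0)/Q$ samples in $[t_0,t)$. So the weights on $[t_0,t)$ have Euclidean norm at most $2\sigma\sqrt{d/Q}+2^{-d}\bar h\sqrt B$. By Lemma 3(b), with probability at least $1-e^{-d}$,

$$\nu\le8\Gamma\sigma/d^{3.5}+\delta.\tag{8}$$

Suppose $\mathcal E$ holds and (8) holds throughout the window. Then, by (7), all indices revealed in the window belong to the single set

$$\mathcal N:=\mathcal N_U(\mathbf Z_{t_0},\varepsilon),\qquad\varepsilon=100\delta+\Gamma\sigma/d^3.$$

We claim that $\mathbb E|\mathcal N|\le200d^2$. There are two cases.

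- If $\Gamma\sigma/d^3\le100\delta$, then $\varepsilon\le200\delta$, and Lemma 1 gives $|\mathcal N|\le200d^2$.
- Otherwise $\varepsilon\le2\Gamma\sigma/d^3$. Let $\ell$ be the class attaining $\sigma$. Its $N_\ell(t_0)\ge Q$ samples have $w_{t_0,s}\ge a_\ell/2$. By Lemma 3(c), outside an event of probability $e^{-d}$, the coordinates of $\mathbf Z_{t_0}$ are conditionally independent. Each lies in any given interval of length $\sqrt d\,\varepsilon$ with probability at most
$$\frac{16}{d^4}+\frac{32d^{3/2}\varepsilon}{\Gamma\sigma}\le\frac{16}{d^4}+\frac{64}{d^{3/2}}\le\frac1d.$$
Lemma 2 then gives $\mathbb E|\mathcal N|\le e+me^{-d}\le4$.

**Step 7: Conclusion.** Let $X$ be the sum of $|\mathcal N|$ over all windows of all stretches with balanced starts. Then

$$\mathbb EX\le9Rd^2\cdot d^{12}\cdot200d^2=1800Rd^{16},$$

so $\Pr(X\ge m/2)\le1800/d$ by Markov's inequality.

There are at most $T$ queries. So, with probability at least $0.9-4Te^{-d}$, all of the following hold: the event $\mathcal E$ occurs, every stretch has a balanced start, no late query reveals anything, and (8) holds at every early query. In that case $|S|\le X$. Since $0.9-4Te^{-d}-1800/d\ge3/4$, this proves (5). ∎

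### A.4 Proof of Theorems 3 and 4

Consider one epoch $\mathbf x_t=\mathbf x_{t-1}-\eta\nabla f_{\pi(t)}(\mathbf x_{t-1})$ with $\eta\le1/L$, and condition on its starting point. For any fixed $\mathbf a$, convexity and smoothness give

$$f_{\pi(t)}(\mathbf x_t)-f_{\pi(t)}(\mathbf a)\le\frac{\|\mathbf x_{t-1}-\mathbf a\|^2-\|\mathbf x_t-\mathbf a\|^2}{2\eta}.\tag{9}$$

The functions $g_i=f_i-F$ are $G$-Lipschitz and sum to zero. Fix $j$, and let $\mathbf x_t'$ be the iterate obtained after exchanging positions $t$ and $j$ of $\pi$.

The maps $\mathbf x\mapsto\mathbf x-\eta\nabla f_i(\mathbf x)$ are nonexpansive, and any two of them differ pointwise by at most $2\eta G$. Hence $\|\mathbf x_t-\mathbf x_t'\|\le4\eta G$. The exchanged permutation is also uniform, so

$$\mathbb E\,g_{\pi(j)}(\mathbf x_t)=\mathbb E\,g_{\pi(t)}(\mathbf x_t')\le\mathbb E\,g_{\pi(t)}(\mathbf x_t)+4\eta G^2.$$

Averaging over $j$ gives $\mathbb EF(\mathbf x_t)\le\mathbb Ef_{\pi(t)}(\mathbf x_t)+4\eta G^2$. Summing (9), the average $\bar{\mathbf x}$ of $\mathbf x_1,\ldots,\mathbf x_n$ satisfies

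$$\mathbb EF(\bar{\mathbf x})-F(\mathbf a)\le\frac{\|\mathbf x_0-\mathbf a\|^2-\mathbb E\|\mathbf x_n-\mathbf a\|^2}{2\eta n}+4\eta G^2.\tag{10}$$

Apply (10) in epoch $j$ of the method in Section 4, with $\mathbf a=(1-\alpha_j)\bar{\mathbf x}_{j-1}+\alpha_j\mathbf x^*$. Then $\mathbf s_j-\mathbf a=\alpha_j(\mathbf q_{j-1}-\mathbf x^*)$ and $\mathbf s_j^+-\mathbf a=\alpha_j(\mathbf q_j-\mathbf x^*)$. Writing $E_j=\mathbb EF(\bar{\mathbf x}_j)-F^*$ and $V_j=\mathbb E\|\mathbf q_j-\mathbf x^*\|^2$, convexity yields

$$E_j\le(1-\alpha_j)E_{j-1}+\frac{\alpha_j^2(V_{j-1}-V_j)}{2\eta n}+4\eta G^2.$$

Divide by $\alpha_j^2$ and sum, using $\alpha_1=1$ and $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$. If $V_0\le D^2$, this gives

$$E_k\le\frac{2D^2}{\eta nk^2}+4k\eta G^2.$$

The choice $\eta=\min\{1/L,\ D/(G\sqrt{nk^3})\}$ proves the first bound in Theorem 3. With full batches, the same argument applies with $n$ replaced by $1$ and $G$ by $0$. This proves the second bound.

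For Theorem 4, restart the method from a point with expected error at most $\Delta'$. Then $V_0\le2\Delta'/\lambda$, so the expected error is at most $\Delta'/2$ after

$$\left\lceil4\sqrt{\kappa/n}+\frac{1152\,G^2}{\lambda n\Delta'}\right\rceil$$

epochs, or after $\lceil4\sqrt\kappa\rceil$ full-batch epochs. Summing over those $\Delta'=\Delta,\Delta/2,\ldots$ that exceed $\epsilon$ completes the proof. ∎

## B Technical Lemmas

**Lemma 1 (Offsets in General Position).** *There are $\theta_1,\ldots,\theta_m\in[0,m\delta]$ such that, for every $\mathbf z\in\mathbb R^d$, every closed interval of length $\delta$ contains $p_j(\mathbf z)$ for fewer than $d^2$ indices $j$.*

*Proof.* Draw the $\theta_j$ independently and uniformly. Fix $J\subseteq[m]$ of size $s=d^2$. Among the vectors $\tilde{\mathbf u}_j=(\mathbf u_j,1)$ with $j\in J$, choose a basis of their span that has maximal volume, and call its index set $J_0$. Then $|J_0|\le d+1$. By Cramer's rule, $\tilde{\mathbf u}_j=\sum_{i\in J_0}\gamma_{ji}\tilde{\mathbf u}_i$ with $|\gamma_{ji}|\le1$.

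Suppose that $|p_j(\mathbf z)-\tau|\le\delta/2$ for all $j\in J$, for some $\mathbf z$ and $\tau$. Then

$$\Big|\theta_j-\sum_{i\in J_0}\gamma_{ji}\theta_i\Big|\le\frac{(d+2)\delta}2\qquad\text{for all }j\in J\setminus J_0.$$

This condition does not involve $\mathbf z$ or $\tau$. Given $(\theta_i)_{i\in J_0}$, it has probability at most $((d+2)/m)^{s-d-1}$. A union bound over $J$ bounds the failure probability by

$$m^{d+1}\left(\frac{e(d+2)}{s}\right)^s\le2^{d(d+1)}4^{-d^2}<1.\qquad∎$$

**Lemma 2 (Isolation).** *Suppose $\mathbf Z\in\mathbb R^d$ has independent coordinates, each lying in any closed interval of length $\sqrt d\,\varepsilon$ with probability at most $p$. Then for every fixed $U\subseteq[m]$,*

$$\mathbb E\,|\mathcal N_U(\mathbf Z,\varepsilon)|\le(1+p)^d.$$

*Proof.* Identify each index $j$ with the sign pattern of $\mathbf u_j$. A family of sign vectors *shatters* $A\subseteq[d]$ if it realizes every sign pattern on $A$. By Pajor [1985], every family shatters at least as many sets as it has members. It thus suffices to show that $\mathcal N_U(\mathbf Z,\varepsilon)$ shatters a given $A$ with probability at most $p^{|A|}$.

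We may assume that $U$ shatters $A$. Condition on the coordinates of $\mathbf Z$ outside $A$. For $\omega\in\{\pm1\}^A$, the largest $p_j(\mathbf Z)$ among $j\in U$ with pattern $\omega$ on $A$ equals $C_\omega+\sum_{i\in A}\omega_iZ_i/\sqrt d$, where $C_\omega$ is now fixed.

If the near-leaders shatter $A$, all these values are within $\varepsilon$ of each other. Compare the all-minus pattern with the pattern whose only plus is at $i$. This confines $Z_i$ to a fixed interval of length $\sqrt d\,\varepsilon$. By independence, this happens for all $i\in A$ with probability at most $p^{|A|}$. ∎

For the last lemma, let $\Gamma>0$. A moment in the stream at which $M\ge1$ samples of the current epoch remain is *balanced* if both of the following hold.

- The mean of the remaining noise vectors has norm at most $2d\Gamma/\sqrt M$.
- If $M\ge d^4$, each vector $\pm\Gamma\mathbf e_i$ has at least $M/(8d)$ remaining copies.

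**Lemma 3 (Shuffled Noise).**

*(a) Any fixed moment is balanced with probability at least $1-e^{-d}$.*

*Now condition on the stream up to a balanced moment, and let $\boldsymbol\beta_1,\ldots,\boldsymbol\beta_M$ be the remaining noise vectors in order. Fix weights $w_s\ge0$ that vanish for $s>M/(32d)$, and let $\mathbf X=\sum_sw_s\boldsymbol\beta_s$.*

*(b) With probability at least $1-e^{-d}$, we have $\|\mathbf X\|\le4d\,\Gamma\|w\|$.*

*(c) Suppose that $N\ge Q$ of the weights are at least $a>0$. Then there are a $\sigma$-field $\mathcal G$ and an event in $\mathcal G$ of probability at least $1-e^{-d}$ on which the following holds. Given $\mathcal G$, the coordinates of $\mathbf X$ are independent, and each lies in any closed interval of length $\rho$ with probability at most*

$$\frac{16}{d^4}+\frac{16\,d\,\rho}{\Gamma a\sqrt N}.$$

*Proof.* The entries of a random permutation of real numbers are negatively associated [Joag-Dev and Proschan, 1983]. Hence the moment generating function of a nonnegatively weighted sum of entries is at most the product of the individual ones, and Hoeffding's inequality applies. Using it in each coordinate, for any nonnegative weights and any uniformly ordered collection of our noise vectors,

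$$\Pr\Big(\Big\|\sum_sw_s(\boldsymbol\beta_s-\mathbb E\boldsymbol\beta_s)\Big\|>2d\,\Gamma\|w\|\Big)\le2de^{-2d}.\tag{11}$$

(a) For the first condition, apply (11) to the whole epoch, with weights $1/M$ on its last $M$ positions. For the second, $n\ge M\ge d^4$ implies that each vector $\pm\Gamma\mathbf e_i$ has at least $M/(4d)$ remaining copies in expectation. The Chernoff bound for sampling without replacement bounds the failure probability by $2de^{-M/(32d)}$. The two failure probabilities sum to at most $e^{-d}$.

(b) Balance gives $\|\mathbb E\mathbf X\|\le\sqrt M\|w\|\cdot2d\Gamma/\sqrt M=2d\,\Gamma\|w\|$. Combine this with (11).

(c) Note that $M\ge N\ge d^4$. Pair each of the $N$ positions with a distinct position beyond $M/(32d)$, which has weight zero. Call a pair *$i$-active* if it holds $\Gamma\mathbf e_i$ and $-\Gamma\mathbf e_i$, in either order.

Expose the pairs one at a time. At most $2N\le M/(16d)$ samples are exposed, so each vector $\pm\Gamma\mathbf e_i$ always has at least $M/(16d)$ unexposed copies. Each pair is therefore $i$-active with conditional probability at least $1/(128d^2)$. By the Chernoff bound, there are at least $N/(256d^2)$ $i$-active pairs for every $i$, except with probability $de^{-N/(1024d^2)}\le e^{-d}$.

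Let $\mathcal G$ record all the noise vectors, except for the order within each active pair. Exchanging the two members of an active pair preserves the uniform distribution. So, given $\mathcal G$, these orders are independent fair signs.

Coordinate $i$ of $\mathbf X$ is then a constant plus a signed sum over the $i$-active pairs, with coefficients at least $a\Gamma$. Different coordinates use different signs, so they are independent.

By the Littlewood–Offord inequality of Erdős [1945], a sum of $K$ independent fair signs with coefficients at least $a\Gamma$ lies in a given closed interval of length $a\Gamma$ with probability at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le K^{-1/2}$. An interval of length $\rho$ is covered by at most $1+\rho/(a\Gamma)$ such intervals. Its probability is thus at most

$$\frac{16d}{\sqrt N}\left(1+\frac\rho{a\Gamma}\right),$$

and $N\ge d^{10}$ gives the stated bound. ∎
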